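# The Limits of Multiple Local Updates in Mini-Batch ADMM for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), clients hold different features of the same samples. The method VIMADMM of Xie et al. saves communication by taking several local steps on each mini-batch, but its convergence theorem covers only the full batch. We determine how far that guarantee can be extended for linear local models without privacy noise or regularization.

First, let the sample size $N$ be a multiple of 3. For every penalty and every batch size $b<N$, there is a linearly separable dataset on which VIMADMM, with cross-entropy loss, fixed heads and at least two local steps, almost surely ends up misclassifying every sample. The same holds with trained heads under exact minimization, for $b\ge18$ and almost every initialization.

Second, on realizable least squares with condition number $\kappa$, two or more stable local steps need $\Theta(\kappa+\omega\kappa^{3/2})$ rounds in the worst case to reduce the expected error by a constant factor, where $\omega\asymp 1/b-1/N$. One step needs $O(\kappa)$. The lower bound holds for penalties at least $1/2$, and for all penalties when $N$ is large.

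Third, we show that a continuous, linear client rule converges in mean on all realizable least-squares instances only if its mean update is a locally preconditioned gradient with fixed sample weights.

## I. Introduction

VFL trains one model on samples whose features are divided among clients, while a server holds the labels. Each communication round costs time and, under differential privacy, part of the privacy budget. A common remedy is to take $\tau>1$ local steps per round [1]–[4]. In VIMADMM [1], the server updates auxiliary and dual variables on a mini-batch, and each client then works on its own subproblem for that batch.

The analysis in [1] assumes the full batch, a restriction presented there as expository, whereas the experiments use mini-batches. This leaves two questions. Does the guarantee extend to mini-batches? Do additional local steps reduce the worst-case number of rounds?

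We answer both in the negative. Repeated steps precondition a client's gradient with the Gram matrix of the same batch. Each client thereby reweights the samples according to its own features, and the combined update can point uphill.

For example, give three clients one coordinate each of the samples
$$(3,-1,-1),\qquad(-1,3,-1),\qquad(-1,-1,3),$$
all labeled $+1$. The vector $(1,1,1)$ classifies them correctly. Run VIMADMM with cross-entropy loss, fixed heads, exact local minimization and any penalty. With $b=3$, all three samples are eventually classified correctly. With $b=1$ or $b=2$, almost surely all three are eventually misclassified.

Our main contributions, all for linear local models, are:

- We extend this failure to every batch size $b<N$ (with $3\mid N$), every penalty and every $\tau\ge2$. We also cover exactly trained heads for $b\ge18$ (Theorem 1).
- We prove matching round bounds on realizable least squares, under the step-size and penalty conditions of Theorem 2. For $b\le N/2$, a second local step multiplies the worst-case round count by $\Theta(1+\sqrt\kappa/b)$.
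- We use projective geometry to determine the form of every continuous linear client rule that always converges in mean (Theorem 3). We also give a repair for least squares that needs no extra communication.

**Table I.** Comparison with existing analyses of local updates in VFL.

| Work | Mini-batches | Upper bound or convergence | Lower bound |
|---|---|---|---|
| VIMADMM [1] | no | stationary limit points | none |
| FedBCD [2], Flex-VFL [3] | yes | with an additive variance term | none |
| This work (least squares) | yes | $O(\kappa+\omega\kappa^{3/2})$ rounds | matching |

## II. Related Work

*a) Local updates in VFL.* The closest analyses are [1]–[4]. The authors of FedBCD [2] and Flex-VFL [3] observe that reusing a batch biases the later local gradients, and they control this bias through a bounded-variance assumption. We know of no published lower bound of the kind proved here. The full-batch argument in [1] follows Hong et al. [5]. The multi-block ADMM counterexample of Chen et al. [6] is deterministic, whereas our failure disappears at the full batch.

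*b) Horizontal federated learning.* Lower bounds for local SGD appear in [7], [8]. In that setting, stable local steps on realizable least squares never increase the distance to the solution. The divergence below is therefore an effect of splitting the features.

*c) Correlated preconditioners.* Correlation between a preconditioner and its gradient is a known cause of failure for Adam [9], and decorrelation is a known remedy [10], [11]. Each client's column in our example follows the pattern $(C,-1,-1)$ of Reddi et al. [9]. Their losses conflict with one another. Ours have a common solution, and the conflict arises between clients. Our mean-iteration matrix resembles that of the Kaczmarz method with a mismatched adjoint [12]. The bound for $\tau=1$ is standard [13].

## III. VFL with Mini-Batch ADMM

### A. VFL Background

Client $k\in[M]$ holds $x_j^k\in\mathbb R^{d_k}$ for each sample $j\in[N]$, and $x_j$ is the concatenation. With heads fixed to 1, the prediction is $\hat y_j=\langle x_j,\theta\rangle$. Each round draws an independent uniform batch $B$ of size $b$. We write
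$$p=\frac bN,\qquad \omega=\frac{N-b}{b(N-1)},\qquad H_B=\frac1b\sum_{j\in B}x_jx_j^\top,\qquad H=\mathbb EH_B .$$
Let $D_k$ be the $k$th diagonal block of $H_B$, and let $D=\operatorname{diag}(D_k)$.

### B. The Updates

We specialize Eqs. (5)–(9) of [1], with penalty $\rho>0$ and no regularizer. For $j\in B$, the server computes
$$z_j=\arg\min_z\ \ell(z,y_j)-\lambda_jz+\tfrac\rho2(\hat y_j-z)^2,\qquad \lambda_j^+=\lambda_j+\rho(\hat y_j-z_j).\tag{1}$$
Optimality gives $\lambda_j^+=\ell'(z_j,y_j)$. Duals outside the batch are unchanged.

Put $v_j=2\lambda_j^+-\lambda_j$ and $g=\frac1b\sum_{j\in B}v_jx_j$. As a function of its increment $\Delta$, client $k$'s objective is $\langle g_k,\Delta\rangle+\frac\rho2\Delta^\top D_k\Delta$ plus a constant. Taking $\tau$ gradient steps of size $\eta$ gives
$$\theta_k^+=\theta_k-\rho^{-1}\phi(D_k)g_k,\qquad \phi(s)=\gamma\sum_{i<\tau}(1-\gamma s)^i,\qquad\gamma=\eta\rho.\tag{2}$$
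We write $\tau=\infty$ for exact minimization, where $\phi(s)=1/s$.

For the squared loss $\frac12(z-y)^2$, let $r_j=\hat y_j-y_j$ and $\chi=2\rho/(1+\rho)$. Then
$$v_j=\chi r_j+(1-\chi)\lambda_j,\qquad \lambda_j^+=\lambda_j+\tfrac\chi2(r_j-\lambda_j).\tag{3}$$
At $\rho=1$ this is FedBCD-p [2, Algorithm 2]. If also $\tau=1$, it is mini-batch SGD.

We also consider *trained heads*, with scalar parameters and $\hat y_j=\sum_kx_j^k\theta_kW_k$. Here the server minimizes exactly over each $W_k$ in parallel, and then each client minimizes exactly over $\theta_k$, as in Eqs. (7)–(9) of [1].

### C. The Hard Dataset

Let $3\mid N$, $\alpha>0$ and $\epsilon\in(0,1]$. Set $K=(3+\epsilon)I-\mathbf1\mathbf1^\top\in\mathbb R^{3\times3}$. The dataset $\mathcal D(\alpha,\epsilon)$ has three clients with one feature each, and $N/3$ samples of each of three types. A sample of type $i$ is the $i$th column of $\alpha K$, with label $1$.

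The vector $\theta=\mathbf1$ gives every sample margin $\alpha\epsilon>0$. Negating $(x_j,y_j,\lambda_j)$ for any samples leaves the iterates unchanged, so both classes may be present.

## IV. Failure under Cross-Entropy Loss

**Theorem 1.** *Let $\ell(z,y)=\log(1+e^{-yz})$, $3\mid N$ and $\rho>0$. Assume one of the following.*

**(A)** *The heads are fixed, $1\le b<N$, $2\le\tau\le\infty$, $\eta>0$, and the initialization is arbitrary.*

**(B)** *The heads are trained, $18\le b<N$, and the initial $(\theta,W)$ avoids a Lebesgue-null set.*

*Then there are $\alpha,\epsilon,\nu>0$, independent of the initialization, such that on $\mathcal D(\alpha,\epsilon)$, almost surely,*
$$y_j\hat y_j(t)/t\to-\nu\quad\text{for every sample }j .$$
*On the same dataset with $b=N$, we have $y_j\hat y_j(t)\to+\infty$ for every $j$.*

*Proof Sketch.* Symmetry reduces the mean update to two eigenvalues. The eigenvalue along the separating direction is a positive term of order $\epsilon^2$ minus a sampling term of order $\epsilon\omega$. Adding a bounded function of the duals to the margins cancels the effect of stale duals. A supermartingale argument then applies. The full proof is in Appendix B.

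*Remark.* Weight decay bounds the iterates but does not restore their sign. Take fixed heads, exact minimization, $b<N$ and any regularizer $\frac\beta2\theta_k^2$ with $\beta>0$. For small $\epsilon$, the time-averaged cross-entropy almost surely has lower limit above $\log2$, the loss of the zero model. Appendix B proves this too.

## V. Round Complexity for Least Squares

A *$\kappa$-instance* has squared loss, $y_j=\langle x_j,\theta^*\rangle$, $\|x_j\|\le1$ and $H\succeq I/\kappa$. The heads are fixed, and we start from $\theta=0$, $\lambda=0$. For finite $\tau$, we call the local steps *stable* if $\eta\rho\le2$, the range in which local gradient descent is nonexpansive on all such instances. Define
$$\mathcal E_T=\frac{\mathbb E\|\theta(T)-\theta^*\|^2}{\|\theta^*\|^2},\qquad T^*=\kappa+\omega\kappa^{3/2}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

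**(A)** *For $\kappa\ge75$ and $3\mid N$, there is a single three-client $\kappa$-instance such that, for every $b$, every $\rho$, and every $\tau\ge2$ with stable steps or exact minimization:*

1. *If $\rho\ge1/2$ or $N\ge b\kappa+\kappa^{3/2}$, then $\mathcal E_T\ge1/4$ for all $T\le cT^*$.*
2. *If $\min\{1,\eta\rho\tau\}\,\omega\sqrt\kappa\ge C$, then $\mathcal E_T$ grows exponentially.*

**(B)** *On every $\kappa$-instance, with any number of clients, $\rho=1$ and finite $\tau$,*
$$h:=\eta\tau\le\frac1{4(1+\omega\sqrt\kappa)}\quad\Longrightarrow\quad\mathcal E_T\le\frac43\Big(1-\frac{3h}{4\kappa}\Big)^T.$$
*The condition relaxes to $h\le1/4$ if $\tau=1$, or if $D_k$ in (2) is replaced by the $k$th diagonal block of $H$.*

*Proof Sketch.* On the hard dataset, a total local step $h$ makes progress of order $h/\kappa$ and incurs a bias of order $h^2\omega/\sqrt\kappa$. Optimizing $h$ gives $1/T^*$. A coupling that exchanges one batch element shows that no instance has a larger bias. The full proof is in Appendix C.

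*Remark.* For every finite $\tau\ge2$, part (B) reaches $\mathcal E_T<1/4$ within $\lceil9T^*\rceil$ rounds, so (A1) is tight. With $\tau=1$, $\lceil9\kappa\rceil$ rounds suffice. At $\rho=1$, the lower bound strengthens to $\mathcal E_T\ge e^{-CT/T^*}$ for all $T$, even for deterministic schedules of stable steps with $\tau\ge2$.

The last clause of (B) is a repair. Each client evaluates the quadratic term on its entire local dataset, which requires no communication.

## VI. Which Local Rules Always Converge?

Could a different local solver avoid the problem? Fix $N\ge3$, $b$, $\rho$ and the squared loss. Call a matrix with $N$ rows *admissible* if it has full column rank and all its rows have norm less than 1.

**Definition 1.** A *linear local rule* updates a client with admissible data $X_k\in\mathbb R^{N\times d}$, $d<N$, by
$$\theta_k^+=\theta_k-\Gamma(X_k,\xi)^\top v .$$
Here $v\in\mathbb R^N$ is given by (3), and $\xi$ is fresh shared randomness that includes the batch. All clients use the same map $\Gamma$. We assume that $G(X_k)=\mathbb E\,\Gamma(X_k,\xi)$ exists and is continuous.

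The rule is *consistent* if $\mathbb E\theta(t)\to\theta^*$ from every initial $(\theta,\lambda)$, on every realizable instance with at most two clients and an admissible joint data matrix.

This definition includes proximal terms, momentum that is reset each round, and step sizes that depend continuously on the client's whole dataset.

**Theorem 3.** *For every consistent linear local rule, there is one invertible $S\in\mathbb R^{N\times N}$, independent of the data, such that*
$$G(X_k)=SX_k\,C(X_k)$$
*for all admissible $X_k$, with $C(X_k)$ an invertible $d\times d$ matrix. In particular, if $b<N$ and $\phi$ is continuous on $[0,1]$, then the rule $\theta_k^+=\theta_k-\rho^{-1}\phi(D_k)g_k$ can be consistent only if $\phi$ is constant.*

*Proof Sketch.* Consistency forces a determinant to be positive. Perturbing a nearly redundant client in two opposite directions shows that $G$ preserves linear dependence. The fundamental theorem of projective geometry then supplies $S$. The full proof is in Appendix D.

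*Remark.* The mean update is $-C(X_k)^\top X_k^\top S^\top v$. A client may therefore precondition in its own parameter space, but its mean update cannot reweight samples according to its features.

## VII. Conclusions

The full-batch assumption in the analysis of VIMADMM cannot simply be removed. With mini-batches, additional local steps can reverse learning on separable data, and on least squares they have the tight worst-case cost given in Theorem 2. These are worst-case results for linear local models and independent batches. They do not contradict the experiments in [1], and they leave open how often the effect occurs in deep networks.

## Appendix

Appendix A computes the mean update. Appendices B, C and D prove Theorems 1, 2 and 3.

### A. Additional Notation and Supporting Lemmas

For every sample, including those outside the batch, let $z_j,\lambda_j^+,v_j$ be the values that (1) would produce. They are determined before the batch is drawn. Write $\mathbb E_t$ for expectation given the past.

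On $\mathcal D(\alpha,\epsilon)$, a bar denotes the vector of averages over the three types. Let $m=\alpha K\theta$ be the three predictions. Let $\pi$ contain the fractions of the types in the batch, and put $\Pi=\operatorname{diag}(\pi)$. Then
$$H_B=\alpha^2K\Pi K,\qquad D_k=\alpha^2\big(1+((2+\epsilon)^2-1)\pi_k\big)\in[\alpha^2,9\alpha^2].$$
Since $b\pi_k$ is hypergeometric, $\mathbb E\pi_k=1/3$ and $\operatorname{Var}\pi_k=2\omega/9$.

**Lemma 1.** *Suppose $\theta^+=\theta-\rho^{-1}Qg$, where $Q=Q(\pi)$ is equivariant under permutations of the three indices. Then*
$$\mathbb E_t[m^+-m]=-\rho^{-1}A\bar v,\qquad A=\alpha^2\,\mathbb E[KQK\Pi].$$
*The matrix $A$ acts as a scalar $a$ on $\mathbf1$ and as a scalar $a'$ on $\mathbf1^\perp$, where*
$$3a=\alpha^2\epsilon\,\mathbb E[\mathbf1^\top QK\pi],\qquad a+2a'=\mathbb E\operatorname{tr}(QH_B).$$

*Proof.* Given $\pi$, the batch is uniform within each type, so $\mathbb E_t[g\mid\pi]=\alpha K\Pi\bar v$. This gives the first formula. By symmetry, $A$ commutes with all permutation matrices, which gives its form. Finally, compute $\mathbf1^\top A\mathbf1$ using $K\mathbf1=\epsilon\mathbf1$, and compute $\operatorname{tr}A$. ∎

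For fixed heads, $Q=\operatorname{diag}\phi(D_k)$. Since $(K\pi)_1=(3+\epsilon)\pi_1-1$,
$$a=\alpha^2\epsilon\Big(\frac\epsilon3\,\mathbb E\phi(D_1)+(3+\epsilon)\operatorname{Cov}(\phi(D_1),\pi_1)\Big).\tag{4}$$
In the introductory example, this equals $-5/9$, $-1/5$ and $1/11$ for $b=1,2,3$.

**Lemma 2.** *Let the heads be fixed and $2\le\tau\le\infty$. If $\tau$ is finite, assume $9\gamma\alpha^2\le1$. Put $\zeta=\alpha^2\phi(\alpha^2)\in(0,1]$. Then $a+2a'>0$ and*
$$a\le\frac{\epsilon^2\zeta}3-\frac{2\epsilon\omega\zeta^2}{729}.\tag{5}$$

*Proof.* Let $s\in[\alpha^2,9\alpha^2]$. For finite $\tau$, put $x=1-\gamma s\in[0,1]$ and $n=\lfloor\tau/2\rfloor\ge\tau/3$. Then
$$-\phi'(s)=\gamma^2\sum_{i=0}^{\tau-2}(i+1)x^i\ge\Big(\gamma\sum_{i<n}x^i\Big)^2\ge\frac{\phi(s)^2}9 .$$
The resulting bound also holds for $\phi(s)=1/s$.

Since $s\phi(s)$ is nondecreasing, $\phi(s)\ge\phi(\alpha^2)/9$. Thus $\phi(D_1)$, as a function of $\pi_1$, has slope at most $-3\alpha^2\phi(\alpha^2)^2/729$. Its covariance with $\pi_1$ is at most this number times $2\omega/9$. Substituting into (4), with $\mathbb E\phi(D_1)\le\phi(\alpha^2)$, proves (5). Also, $a+2a'=3\,\mathbb E[\phi(D_1)D_1]>0$. ∎

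**Lemma 3.** *With trained heads and almost every initialization, the products $\vartheta_k=\theta_kW_k$ follow the recursion of Lemma 1 with*
$$Q=2D^{-1}-D^{-1}H_BD^{-1}.$$
*If $18\le b<N$ and $\epsilon$ is small enough, then $a<0<a'$.*

*Proof.* If all $\theta_k\ne0$, the head update changes $\vartheta$ by $\Delta=-\rho^{-1}D^{-1}g$. If the new heads are nonzero, the clients then add $-\rho^{-1}D^{-1}(g+\rho H_B\Delta)$. The sum is $-\rho^{-1}Qg$.

Fix a finite sequence of batches. Each coordinate produced by these formulas is a real-analytic function of the initial $\vartheta$. It differs from its initial value by a bounded amount, because cross-entropy duals are bounded. It is therefore not identically zero, and it vanishes only on a null set. There are countably many batch sequences, so the first claim follows.

The matrix $A$ does not depend on $\alpha$, so take $\alpha=1$. By continuity, it suffices to show at $\epsilon=0$ that
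$$\mathbb E[\mathbf1^\top QK\pi]<0\quad\text{and}\quad\mathbb E\operatorname{tr}(QH_B)>0.$$
Put $\delta=K\pi=3\pi-\mathbf1$. Then $\sum_k\delta_k=0$, $D_k=2+\delta_k$, and $(H_B)_{kl}=\delta_i-1$ for distinct $k,l,i$. Define
$$q_2=\|\delta\|^2\le6,\qquad q_3=\delta_1\delta_2\delta_3,\qquad P=D_1D_2D_3=8-q_2+q_3\in[4,8].$$
Using $\sum_k\delta_k^3=3q_3$, we obtain
$$\mathbf1^\top Q\delta=\sum_i\frac{\delta_i}{D_i}+\sum_i\frac{(\delta_i-1)\delta_iD_i}P=\frac{6q_3-q_2}P,$$
$$\operatorname{tr}(QH_B)=3-2\sum_i\frac{(\delta_i-1)^2D_i}P=\frac{12-3q_2-3q_3}P .$$

A triple with sum zero satisfies $q_3\le q_2^{3/2}/(3\sqrt6)$ and $q_2^2=2\sum_k\delta_k^4$. Hence $6q_3\le q_2/2+q_2^2/3$ and $3q_3\le q_2$, so
$$\mathbf1^\top Q\delta\le-\frac{q_2}{16}+\frac{q_2^2}{12},\qquad\operatorname{tr}(QH_B)\ge\frac32-q_2 .$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables [14]. If its variance is $V$, its fourth central moment is thus at most $3V^2+V$. This gives $\mathbb Eq_2=6\omega$ and $\mathbb Eq_2^2\le72\omega^2+108\omega/b^2$. Since $0<\omega\le1/b$ and $b\ge18$,
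$$\mathbb E[\mathbf1^\top Q\delta]\le\omega\Big(-\frac38+\frac6b+\frac9{b^2}\Big)<0,\qquad\mathbb E\operatorname{tr}(QH_B)\ge\frac32-\frac6b>0.\qquad∎$$

### B. Proof of Theorem 1

In case (A), choose $\alpha$ as in Lemma 2 and then take $\epsilon$ small. In case (B), use Lemma 3. In both cases $a<0<a'$.

**Step 1: remove the stale duals.** Let $\sigma(s)=1/(1+e^{-s})$. Let $w_i$ be the average of $-\lambda_j^+=\sigma(-z_j)$ over type $i$. Then $\bar v=-2w-\bar\lambda$, and the expected increment of $\bar\lambda$ is $p(-w-\bar\lambda)$. Define $u=m+A\bar\lambda/(\rho p)$. Lemma 1 gives
$$\mathbb E_t[u^+-u]=\rho^{-1}Aw.\tag{6}$$
Each dual either has its initial value or lies in $(-1,0)$. Consequently $u-m$, $z_j-\hat y_j$ and the increments of $u$ are uniformly bounded. For some constant $C_0$,
$$\sigma(-u_i-C_0)\le w_i\le\sigma(-u_i+C_0).\tag{7}$$

**Step 2: the sum tends to $-\infty$.** Put $U=\mathbf1^\top u$. Some $u_i$ is at most $U/3$, so
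$$\mathbb E_t[U^+-U]\le\frac a\rho\,\sigma(-U/3-C_0)<0.\tag{8}$$
On $\{U\le0\}$, the drift is bounded away from zero, and the increments are bounded. Hence $\min\{e^{c_1U},1\}$ is a supermartingale for small $c_1>0$. It converges, so almost surely either $U\to-\infty$ or $U$ is bounded below.

To exclude the second alternative, stop $U$ when it first falls below $-n$, for an integer $n$. The stopped process is a supermartingale bounded below, so it converges and has finite total drift. If it is never stopped, then $U$ is bounded, and (8) makes the total drift infinite. This event therefore has probability zero for every $n$.

Thus $U\to-\infty$. A martingale with bounded increments is almost surely $o(t)$, so (8) also gives $\limsup U(t)/t\le a/\rho<0$.

**Step 3: every margin follows the sum.** By (6), the drift of $u_i-u_l$ is $a'(w_i-w_l)/\rho$. By (7), it is nonpositive whenever $u_i-u_l\ge2C_0$.

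Let $Z$ be the martingale part of $u_i-u_l$. Starting from the last time the difference was below $2C_0$, or from time zero, we obtain
$$u_i(t)-u_l(t)\le O(1)+2\max_{s\le t}|Z_s|=o(t).$$
Therefore every $u_i$ tends to $-\infty$, and $w\to\mathbf1$. Equation (6) now gives $m(t)/t\to(a/\rho)\mathbf1$, which is the claim with $\nu=-a/\rho$.

**The full batch.** For $b=N$, the matrix $D$ is a multiple of $I$ and $A=QH$. With fixed heads, $A$ is clearly positive definite. With trained heads, its eigenvalues are $\mu(2-\mu)$ for
$$\mu\in\Big\{\frac{\epsilon^2}{(2+\epsilon)^2+2},\ \frac{(3+\epsilon)^2}{(2+\epsilon)^2+2}\Big\}\subset(0,2).$$
So $a,a'>0$ in both cases, and (6) is deterministic. The sum $U$ increases by at least $(a/\rho)\sigma(-U/3-C_0)$ per round, so $U\to+\infty$. Step 3 with $Z=0$ bounds the differences. Every margin therefore tends to $+\infty$. ∎

**Proof of the remark on weight decay.** The update is now
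$$\theta_k^+=\theta_k-\rho^{-1}\phi(D_k)(g_k+\beta\theta_k),\qquad\phi(s)=\frac1{s+\beta/\rho}.$$
This is a strict contraction plus a bounded term. Hence $\theta$ is bounded and $w$ is bounded away from zero. Since $\phi$ is strictly decreasing and $b<N$, equation (4) gives $a<0$ for small $\epsilon$.

The drift of $U$ is $\rho^{-1}\big(a\,\mathbf1^\top w-\beta\,\mathbb E[\phi(D_1)]\,\mathbf1^\top m\big)$. Because $U$ is bounded, the time average of this drift tends to zero almost surely. The time average of $\mathbf1^\top m$ thus has a negative upper limit. Convexity of the loss finishes the proof. ∎

### C. Proof of Theorem 2

**Part (A).** Use $\mathcal D(1/5,\epsilon)$ with $\epsilon^2=75/\kappa$. Its rows have squared norm at most $11/25$, and $H=K^2/75\succeq I/\kappa$. The solution is $\theta^*=(5/\epsilon)\mathbf1$. Lemma 2 applies because $\gamma\le2$.

Dropping the negative term in (5) gives $a\le\epsilon^2/3$. When $\omega>0$, maximizing (5) over $\zeta$ gives $a\le81\epsilon^3/(8\omega)$. Therefore, for an absolute constant $C_1$,
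$$a\le\min\{1/3,\ C_1/T^*\}.\tag{9}$$

Let $e_t$ and $l_t$ be the expected sample averages of $-r_j$ and $-\lambda_j$. Then $e_0=1$ and $l_0=0$. Projecting onto $\mathbf1$ and applying Jensen's inequality gives $\mathcal E_t\ge e_t^2$. With $f=p\chi/2\in(0,1)$, Lemma 1 and (3) give
$$e_{t+1}=e_t-\frac a\rho\big(\chi e_t+(1-\chi)l_t\big),\qquad l_{t+1}=l_t+f(e_t-l_t).\tag{10}$$

*Case $a<0$.* If $0\le l_t\le e_t$, then $\chi e_t+(1-\chi)l_t\ge\min\{\chi,1\}e_t$, and (10) preserves these inequalities. Since $\min\{\chi,1\}/\rho\ge1/(1+\rho)$, induction gives
$$e_t\ge\Big(1+\frac{|a|}{1+\rho}\Big)^t.$$
This proves (A1) in this case. It also proves (A2). Indeed, $\zeta\ge1-e^{-\gamma\tau/25}\ge\min\{1,\gamma\tau\}/50$, so the hypothesis of (A2), with $C$ large, makes (5) negative.

*Case $a\ge0$.* Suppose $|e_s|\le3/2$ for all $s\le t$. Then $|l_t|\le\frac32\min\{1,ft\}$. Using $\chi/\rho\le2$, $|1-\chi|\le1$ and $f/\rho\le p$, we get
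$$|e_{t+1}-e_t|\le\tfrac32a\big(2+\min\{1/\rho,\ pt\}\big).$$
For $t\le T^*$, either hypothesis of (A1) bounds the minimum by 2, so the increment is at most $6a$. Take $c=\min\{1,1/(12C_1)\}$. Induction and (9) give $|e_T-1|\le1/2$ for $T\le cT^*$. This proves (A1).

At $\rho=1$, equation (10) reads $e_{t+1}=(1-a)e_t$. By (9), every factor is at least $e^{-2C_1/T^*}$, even if $\eta$ and $\tau$ change between rounds. This proves the stronger bound in the remark.

**Part (B).** Put $e=\theta-\theta^*$ and $P_B=\phi(D)$, so that $e^+=e-P_BH_Be$. Since $0\preceq D\preceq I$ and $h\le1/4$,
$$\tfrac34hI\preceq P_B\preceq hI.$$
Telescoping the matrix powers in (2) gives $\|\phi(D)-\phi(D')\|\le\frac{h^2}2\|D-D'\|$ for any two batches.

Let $\bar P=\mathbb EP_B$ and $P_j=\mathbb E[P_B\mid j\in B]$. To sample a batch conditioned on containing $j$, draw $B$ and, if $j\notin B$, replace a uniformly chosen element by $j$. A replacement occurs with probability $1-p$ and changes $D$ by at most $1/b$ in norm. Hence $\|P_j-\bar P\|\le h^2\omega/2$.

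Now define
$$R=\mathbb E[P_BH_B]-\bar PH=\frac1N\sum_j(P_j-\bar P)x_jx_j^\top.$$
By Cauchy–Schwarz, $\|Re\|\le\frac12h^2\omega\sqrt{e^\top He}$.

Use the norm $\|e\|_*^2=e^\top\bar P^{-1}e$. Since $\|e\|^2\le\kappa\,e^\top He$ and $H_B^2\preceq H_B$,
$$|e^\top\bar P^{-1}Re|\le\tfrac23h\omega\sqrt\kappa\;e^\top He,\qquad\mathbb E_t\|P_BH_Be\|_*^2\le\tfrac43h\;e^\top He .$$
Expanding the square yields
$$\mathbb E_t\|e^+\|_*^2\le\|e\|_*^2-\big(2-\tfrac43h(1+\omega\sqrt\kappa)\big)e^\top He\le\Big(1-\frac{3h}{4\kappa}\Big)\|e\|_*^2 .$$
Iterating and converting back to the Euclidean norm costs a factor $4/3$.

If $\tau=1$, or if the blocks of $H$ replace those of $H_B$ in the preconditioner, then $P_B$ is deterministic. Thus $R=0$, and the term $\omega\sqrt\kappa$ disappears. ∎

### D. Proof of Theorem 3

We use the following form of the fundamental theorem of projective geometry [15]. Suppose an injective map of real projective space to itself sends lines into lines, and its image is not contained in a line. Then it is induced by an invertible linear map. (The general theorem gives a semilinear map, and the only field endomorphism of $\mathbb R$ is the identity.)

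**Step 1: a positive determinant.** For an admissible instance $X$ with $n$ columns, concatenate the clients' matrices $G(X_k)$ into $G$, and put $L=G^\top X$. Start with $\lambda$ in the column space of $X$. Then $\mathbb E\lambda=Xl$ at all times. With $e=\mathbb E\theta-\theta^*$ and $f=p\chi/2$,
$$e^+=e-L(\chi e+(1-\chi)l),\qquad l^+=l+f(e-l).$$
Consistency gives $e\to0$, and hence $l\to0$, from every start. This linear map $\mathcal T$ therefore has spectral radius below 1, so $\det(I-\mathcal T)>0$. Adding the second block column of $I-\mathcal T$ to the first gives $\det(I-\mathcal T)=f^n\det L$. Thus
$$\det(G^\top X)>0.\tag{11}$$

**Step 2: linear dependence is preserved.** Let $X$ be one client's admissible matrix, and let $x\in\operatorname{col}X$ be nonzero and sufficiently small. We claim that
$$G(x)\in\operatorname{col}G(X).\tag{12}$$
Take any nonzero $w$ orthogonal to $\operatorname{col}G(X)$. By (11), $G(X)^\top X$ is invertible, so $w\notin\operatorname{col}X$. For small $s\ne0$, the two-client instance $[X,\ x+sw]$ is therefore admissible.

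Subtracting the combination of columns that represents $x$ makes its determinant in (11) block triangular. The determinant equals
$$s\,\langle G(x+sw),w\rangle\,\det\big(G(X)^\top X\big).$$
This is positive for both signs of $s$. Continuity forces $\langle G(x),w\rangle=0$, which proves (12).

**Step 3: the projective map.** By (11), $\langle G(x),x\rangle>0$ for every admissible vector $x$. Apply (12) to one-column matrices, comparing any two parallel vectors with a common small multiple. It follows that the direction of $G(x)$ depends only on the direction of $x$. Thus $G$ induces a map $\psi$ on projective space, with the following properties.

- It is injective. For small independent $x,x'$, inequality (11) makes $G(x)$ and $G(x')$ independent.
- It sends lines into lines, by (12) for two-column matrices.
- Its image is not contained in a line. Otherwise, since $N\ge3$, some nonzero $x$ would be orthogonal to the entire image, contradicting $\langle G(x),x\rangle>0$.

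Hence $\psi$ is induced by an invertible matrix $S$. By (12), $S\operatorname{col}X\subseteq\operatorname{col}G(X)$. Both spaces have dimension $d$, so $G(X)=SXC(X)$ with $C(X)$ invertible.

**Step 4: functions of the batch Gram matrix.** For the rule defined by $\phi$ and a one-feature client,
$$G(x)_j=\frac{x_j}{\rho N}\,\mathbb E[\phi(D)\mid j\in B].$$
The map $\psi$ fixes every coordinate direction and the direction of $\mathbf1$, so $S$ is a multiple of $I$. When all $x_j\ne0$, the conditional expectation above must therefore be the same for every $j$.

Take $x_1^2=s'$ and $x_j^2=s$ for $j>1$, where $s,s'\in(0,1)$. Given $1\in B$, we have $D=s+(s'-s)/b$. Given $2\in B$, we have either that value or $D=s$, the latter with probability $(N-b)/(N-1)>0$. Consequently,
$$\phi\Big(s+\frac{s'-s}b\Big)=\phi(s)\qquad\text{for all }s,s'\in(0,1).$$
Thus $\phi$ is locally constant on $(0,1)$, and by continuity it is constant on $[0,1]$. ∎
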